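\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Alg}{\mathbf{A}}
\newcommand{\symif}{\mathrel{:\!-}}
\newcommand{\DAC}{Datalog$^{AC}$}

\begin{document}
\begin{frontmatter}

\title{On Certain Answers When Variables Are Compared: A Decidable Classification of Local Queries with Closed ACs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Computing certain answers from views can be coNP-hard when the query has arithmetic comparisons (ACs). Work on tractable cases has concentrated on comparisons with constants. We classify individual queries that may also compare variables with each other. The queries are unions of conjunctive queries with closed ACs that are \emph{local}: two compared body variables share a subgoal or are connected by joins of a specified kind. The views are arbitrary conjunctive queries with ACs. Every such query falls into one of three classes: a) it has a maximally contained rewriting in Datalog with ACs for all views; b) its certain answers are computable in polynomial time for all views, but for some views it has no such rewriting; c) for some views its certain answers are coNP-complete and it has no such rewriting. All three classes occur, and the class of a query is decidable. We also prove that containment in a fixed local query with closed ACs is either polynomial or coNP-complete.
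\end{abstract}

\end{frontmatter}

\section{Introduction}

When the query and the views are conjunctive, the certain answers are computed by a maximally contained rewriting (MCR) that is a finite union of conjunctive queries. For conjunctive queries with arithmetic comparisons (CQACs), an MCR may need recursion \cite{ALM}, and certain answers may be coNP-hard \cite{AbD}. Afrati and Damigos \cite{AD20,AD25} build MCRs in Datalog with ACs (\DAC) for queries that compare body variables with constants, with at most one lower bound among these comparisons. This gives a sufficient condition for tractability and leaves two questions. Exactly which queries are tractable, whatever the views? Does a tractable query always have a Datalog MCR?

We answer both questions for \emph{local} queries with closed ACs (Definition~\ref{def:local}). These may have unions, self-joins, constants, and comparisons between variables of different subgoals. The views may use all of $<,\leq,=,\neq$. Our main results are as follows.

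{\bf Certain answers.} For every local query with closed ACs, either certain answers have polynomial data complexity for every set of CQAC views, or they are coNP-complete for some set of views. We give a decidable criterion that separates the two cases (Theorem~\ref{thm:main}).

{\bf MCRs.} It is decidable whether such a query has a \DAC{} MCR for every set of CQAC views. This result needs no complexity assumption. The property is strictly stronger than tractability: the query
\[
q()\symif e(I_1,I_2,I_3),\,v(I_1,X),\,v(I_2,Y),\,v(I_3,Z),\;X\leq Y,\;X\leq Z
\]
is polynomial for all views, but for some views it has no \DAC{} MCR.

{\bf Query containment.} For every fixed local query $Q$ with closed ACs, deciding whether a given CQAC is contained in $Q$ is either polynomial or coNP-complete. The criterion is again decidable (Theorem~\ref{thm:cont}).

The difficulty comes from the views. The unknown values behind one view fact form a block of bounded size, and different blocks interact only through the query. A hard relation inside a block is harmless if the query cannot carry it to other blocks. Thus the ACs alone do not determine the complexity (Example~\ref{ex:four}). We prove two intermediate results for the case where the query cannot express not-all-equal across three blocks.

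a) Once each unknown value is assigned to an interval between consecutive constants, blocks interact only through AND/OR precedence constraints.

b) The choice of intervals is governed by a finite algebra with bounded width. A suitable absorbing choice loses none of the orderings that we need.

The paper is organized as follows. Section~\ref{sec:class} defines the class of queries and states the classification. Section~\ref{sec:structure} proves a) and b). Sections~\ref{sec:ptime} and~\ref{sec:mcr} give the algorithm and the MCR. Section~\ref{sec:lower} has the lower bounds, and Section~\ref{sec:cont} treats containment. Decidability is proved in the appendix.

\subsection{Related work}

\textit{Containment, MCRs and certain answers:} CQAC containment is $\Pi^p_2$-complete, and query answering over indefinite orders can be coNP-hard for a fixed query \cite{Klug,vdM}. Datalog MCRs for semi-interval queries with one lower bound were found in \cite{ALM}. They were extended to more queries and views in \cite{AD20}, and to all CQAC views in \cite{AD25}.

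\textit{Classifications of queries:} The closest result is by Hernich, Lemos and Wolter \cite{HLW}. They prove a P/coNP dichotomy for DL-Lite with the datatype $(\QQ,\leq)$, using the classification of temporal constraint satisfaction problems (CSPs) \cite{BKa1}. They classify patterns of comparisons, each by the hardest query that uses it, whereas we classify each query. Gerasimova et al.\ \cite{GKKPZ} classify path queries under a covering axiom, which behaves like a pair of overlapping semi-interval ACs. Kun and Ne\v{s}et\v{r}il \cite{KN} show that forbidden ordered subgraphs admit no dichotomy in general unless P$=$NP, but do when they are biconnected. The random selection in our Lemma~\ref{lem:table} resembles their sparse incomparability argument.

\textit{Temporal constraints:} AND/OR precedence constraints are solved greedily \cite{MSS}, but not by Datalog \cite{BKa2}; we use both facts. Running a consistency test on a finite sample is an idea of \cite{BMT}, applied to temporal CSPs in \cite{Mot}. Bodirsky and Grzywaczyk \cite{BG} characterize fixed-point definability of CSPs over finitely many copies of $\QQ$. Like us, they first choose a copy for each variable and then an order. Their variables may be combined freely, so a single polymorphism acts on all of them. Our blocks provide no such polymorphism.

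\textit{Other tools:} We use absorption and bounded width \cite{BK12,BK14,Barto,Zhuk} and the connection between Datalog and pebble games \cite{FV,BD}. The decision procedure follows the Ramsey method of \cite{BPT}.

\section{Preliminaries}

Values are rationals, and an \emph{automorphism} is an increasing bijection of $\QQ$. A CQAC is a safe conjunctive query with at least one relational subgoal and with ACs over $<,\leq,=,\neq$. A \emph{query} is a finite union of CQACs, called its \emph{rules}. It is \emph{closed} if every AC has the form $A\leq B$; an equation is written as two such ACs.

\begin{lemma}\label{lem:collapse}
Let $Q$ be a closed Boolean query that is true on a database $D$. Let $\varphi$ be a nondecreasing map on the values of $D$ and the constants of $Q$ that fixes those constants. Then $Q$ is true on $\varphi(D)$.
\end{lemma}
\begin{proof}
Compose a satisfying assignment with $\varphi$.
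\end{proof}

\subsection{Answering queries using views}

A view set $\V$ is a finite set of CQACs. They may mention constants and relations that are not in the query. We only consider view instances $\I$ with $\I\subseteq\V(D)$ for some database $D$. A tuple is a \emph{certain answer} if it belongs to $Q(D)$ for all such $D$. Complexity is measured with $Q$ and $\V$ fixed.

A \DAC{} program may use constants and ACs of every kind. It is an \emph{MCR} if it is a contained rewriting and, on these instances, contains every contained CQAC rewriting. This is equivalent to computing exactly the certain answers \cite{AD20,AD25}. Indeed, a contained rewriting returns only certain answers. Conversely, a certain answer on $\I$ is returned by the contained CQAC rewriting that describes $\I$ and its order type over the constants of $Q$ and $\V$.

\subsection{Finite algebras}

Let $\Alg$ be a finite algebra whose operations are idempotent, that is, $f(a,\dots,a)=a$. A relation is \emph{invariant} if all operations preserve it. A \emph{subuniverse} is a nonempty invariant set. A relation $R\subseteq S_1\times\dots\times S_n$ is \emph{subdirect} if it projects onto each $S_i$.

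A subuniverse $S\subseteq\Delta$ \emph{absorbs} the subuniverse $\Delta$ if some term $f$ of arity at least two satisfies $f(S,\dots,S,\Delta,S,\dots,S)\subseteq S$ for every position of $\Delta$. We call $\Delta$ \emph{absorption-free} if no proper subuniverse absorbs it. Absorption is transitive, and it is preserved by images and preimages under surjective homomorphisms. A product of absorption-free algebras is absorption-free, since the projections and the fibres of an absorbing subuniverse absorb.

A \emph{factor} is a quotient of a subalgebra with at least two elements. $\Alg$ is \emph{Taylor} if it has no two-element factor on which all operations are projections. A factor is \emph{affine} if it carries an abelian group for which $x-y+z$ is a term operation and $x+y=z+w$ is invariant. We use three known theorems.

\begin{description}
\item[(A1)] \cite{Geiger} Let $\Gamma$ be a set of relations on a finite set. A nonempty relation preserved by all operations that preserve $\Gamma$ is definable from $\Gamma$ by conjunction, equality and existential quantification.
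\item[(A2)] \cite{BK12} Let $\Alg$ be Taylor and let $S,S'$ be absorption-free subuniverses of finite powers of $\Alg$. If $R\subseteq S\times S'$ is invariant, subdirect, and connected as a bipartite graph, then $R=S\times S'$.
\item[(A3)] \cite{BK14,Barto}, with \cite[Lemma 4.5]{Zhuk}. Let $\Alg$ be Taylor with no affine factor, let $\ell\geq3$, and fix a finite set of variables. Suppose that each set $Z$ of at most $\ell$ variables has a nonempty invariant relation $R_Z$, and that $R_Z$ projects onto $R_{Z'}$ for $Z'\subseteq Z$. Then some assignment satisfies all the $R_Z$.
\end{description}

\section{Analysing local queries}\label{sec:class}

\subsection{The class of queries}

A \emph{position} is an argument place of a relation. Join two positions if some variable of some rule occupies both. The connected components are the \emph{sorts} of the query.

\begin{definition}\label{def:local}
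Let $Q$ be a closed query. The constants and head variables of its rules are \emph{anchors}. If $Q$ has any constant or head variable, then every variable that occurs both to the left and to the right of $\leq$ in its rule is also an anchor. A position is \emph{anchored} if an anchor occupies some position of its sort. A variable is \emph{loose} if its positions are not anchored.

$Q$ is \emph{local} if, whenever a rule compares two non-head variables $X$ and $Y$, the rule has a sequence of relational subgoals such that the first contains $X$, the last contains $Y$, and consecutive ones share a loose variable.
\end{definition}

A closed query is local if its ACs are semi-interval, or more generally if compared variables share a subgoal. It is local if it is Boolean, has no constants, and its rules have connected relational bodies. It is also local if it connects the compared values through identifier columns that hold only uncompared body variables, as in
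\[
q(N)\symif emp(E,N,X),\,boss(E,M),\,emp(M,N',Y),\;Y\leq X,\;X\leq100.
\]

\subsection{Kernels and tables}

Let $Q$ be local and closed, and let $t$ be a tuple. Let $C$ be the set of constants of $Q$ and $t$. Let $Q[t]$ be the Boolean query obtained by unifying the heads with $t$.

To \emph{specialize} an atom, we delete the elements of $C$ from its anchored positions and record them, with their positions, in the relation name. In each rule of $Q[t]$, substitute elements of $C$ for some of the non-loose variables, in all possible ways. Evaluate the variable-free ACs and specialize the subgoals. Call the resulting union $Q^t$. If a database has elements of $C$ only in anchored positions, then it satisfies $Q[t]$ if and only if its specialization satisfies $Q^t$. The specializations of such databases are exactly the databases over the new schema that avoid $C$.

By locality, each rule of $Q^t$ is a conjunction of Boolean rules with connected relational bodies. By distributivity, $Q^t\equiv U_1\wedge\dots\wedge U_r$, where each $U_i$ is a union of connected rules. Delete conjuncts until none follows from the others on databases that avoid $C$. This is effective, because a counterexample to such an implication can be taken of bounded size. The remaining $U_i$ are the \emph{kernels of $Q$ at $t$}.

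We carry out this construction for one $t$ of each order type over the constants of $Q$, and transport it to the other tuples by automorphisms. Thus $Q$ has finitely many kernels up to automorphism. A kernel $U$ has two properties, by connectedness and by Lemma~\ref{lem:collapse}.
\begin{description}
\item[(K1)] If $U$ is false on several databases with disjoint sets of values, then it is false on their union.
\item[(K2)] If $U$ is false on $D$, then it is false on every database whose facts arise from facts of $D$ by sufficiently small changes of the values.
\end{description}

A \emph{table} consists of finitely many \emph{nulls} partitioned into \emph{blocks}, facts over nulls and rationals outside $C$, and strict comparisons among nulls and rationals. It obeys the \emph{block condition}: no fact or comparison contains nulls of two blocks. A \emph{solution} for $U$ is an assignment of rationals to the nulls that satisfies the comparisons and makes $U$ false on the facts. An assignment is \emph{generic} if it is injective and avoids $C$ and the constants of the table. By (K2) the solutions form an open set, so every solution can be perturbed to a generic one.

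We now build a table $T(\I,t)$ from a view instance. Let $E$ be the set of constants of $Q,t,\V$ and $\I$. A \emph{witness} for a view fact assigns values to the nondistinguished variables of its definition so that the ACs hold.
\begin{enumerate}
\item Expand each view fact, and identify the terms that all its witnesses make equal. Its remaining variables are the nulls of one block.
\item Make every order AC between different terms strict, and drop the other ACs.
\item Let $\varepsilon>0$ be less than a third of every distance between elements of $E$. Replace each fact by all facts obtained by changing every $c\in C$ in a non-anchored position to $c-\varepsilon$ or $c+\varepsilon$. Then specialize.
\end{enumerate}
After Step 1, the comparisons of a block together with the order of the constants are acyclic. So some injective assignment $e_0$ that avoids $E$ satisfies all the strict comparisons.

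Order $\QQ\times\QQ$ lexicographically. Fix an order embedding $\iota:\QQ\times\QQ\to\QQ$ with $\iota(c,c)=c$ for $c\in E$, and with all other values at distance more than $\varepsilon$ from $E$. For witnesses $e$, put $\hat e(v)=\iota(e(v),e_0(v))$.

\begin{lemma}\label{lem:reduce}
(a) Let $e$ give witnesses for some view facts. Then $\hat e$ avoids $C$ and satisfies their comparisons. If $Q^t$ is true under $\hat e$ on their facts in $T(\I,t)$, then $Q[t]$ is true under $e$ on their expansions.

(b) The tuple $t$ is certain if and only if $T(\I,t)$ has no solution for any kernel of $Q$ at $t$.
\end{lemma}
\begin{proof}
(a) Each comparison holds weakly under $e$ and strictly under $e_0$. For the last claim, undo the specialization and apply Lemma~\ref{lem:collapse} to the map $\iota(a,a')\mapsto a$, $c\pm\varepsilon\mapsto c$.

(b) If $t$ is not certain, choose witnesses $e$ in a database where $Q[t]$ fails. By (a), $\hat e$ is a solution for some kernel.

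Conversely, take a solution for some kernel that is injective and avoids $E$. It satisfies the dropped ACs, so it turns the expansions of Step 1 into a database $D$ with $\I\subseteq\V(D)$. Suppose that $Q[t]$ has a satisfying assignment on $D$. If a loose variable has a value $c\in C$, then $C\neq\emptyset$, so this variable occurs on at most one side of $\leq$. Move it to $c-\varepsilon$ if it occurs on the left, and to $c+\varepsilon$ otherwise. After doing this for all such variables, the ACs still hold and the subgoals match facts of Step 3. So $Q^t$ is true on the table, a contradiction.
\end{proof}

In particular, deciding certain answers is in coNP.

\subsection{Networks and gadgets}

Fix a kernel $U$, and let $q\geq1$ bound the number of subgoals in its rules. We ignore facts over relations that are not in $U$.

A \emph{network} consists of finitely many nulls partitioned into blocks, and finitely many \emph{constraints}. A constraint is a strict comparison or a set of at most $q$ facts. Facts and comparisons are as in a table and obey the block condition. A set of facts is satisfied if $U$ is false on it. Let $h\geq2$ bound the number of terms in a constraint. Solutions again form an open set.

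A table has the same solutions as the network made of its comparisons and all its sets of at most $q$ facts. In a general network, different constraints do not pool their facts. We can therefore \emph{glue} networks, by taking disjoint copies, identifying nulls and merging blocks. We can also \emph{confine} a null to an interval by comparisons with constants.

\begin{definition}\label{def:gadget}
A \emph{gadget} is a network with distinguished nulls, its \emph{terminals}, that is \emph{sound} and \emph{complete}. Sound means that every generic solution satisfies the clauses listed below. Complete means that every \emph{required} assignment of the terminals extends to a solution.
\begin{itemize}
\item A \emph{link} has $x,y$ in different blocks and the clause $x<y$.
\item A \emph{min gadget} has $x,y,z$ in three different blocks and the clause $y<x\vee z<x$. A \emph{max gadget} has the clause $x<y\vee x<z$ instead.
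\end{itemize}
For these, all assignments into some interval $P$ that satisfy the clause are required.
\begin{itemize}
\item A \emph{switch} has $x,y$ in one block, $x',y'$ in another, and the clause $x<y\vee x'<y'$. For some intervals $P,P'$, all assignments with $x,y\in P$ and $x',y'\in P'$ that satisfy the clause are required.
\item An \emph{NAE gadget} has pairs $x_i,y_i$, $i=1,2,3$, in three different blocks, and the clauses $\bigvee_i x_i<y_i$ and $\bigvee_i y_i<x_i$. For some intervals $P_0<P_1$, all assignments with $x_i\in P_{e_i}$ and $y_i\in P_{1-e_i}$ are required, for every nonconstant $e\in\{0,1\}^3$.
\end{itemize}
The intervals are nonempty, open and bounded, with rational endpoints. Their closures avoid $C$ and the constants of the network.
\end{definition}

The last condition can always be met by shrinking the intervals. By an automorphism that fixes $C$, we can move $P$ onto any such interval in the same component of $\QQ\setminus C$.

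\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $Q$ be a local closed query. It is decidable which of the following cases applies.
\begin{enumerate}
\item No kernel of $Q$ has an NAE, min or max gadget. Then for every set of CQAC views, $Q$ has a \DAC{} MCR, and one can be computed.
\item No kernel has an NAE gadget, but some kernel has a min or max gadget. Then certain answers are computable in polynomial time for every set of CQAC views. For some views with closed ACs, $Q$ has no \DAC{} MCR.
\item Some kernel has an NAE gadget. Then for some views with closed ACs, deciding certain answers is coNP-complete and $Q$ has no \DAC{} MCR.
\end{enumerate}
\end{theorem}

The theorem follows from Theorems~\ref{thm:ptime}, \ref{thm:mcr}, \ref{thm:lower} and the appendix.

\begin{example}\label{ex:four}
Let $\beta$ stand for $e(I_1,I_2,I_3),v(I_1,X),v(I_2,Y),v(I_3,Z)$. Each of the following queries is its own kernel.
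\begin{center}
\begin{tabular}{ll}
$Q_1()\symif\beta,\ X\leq Y$ & $Q_3()\symif\beta,\ X\leq Y,\ Y\leq Z$\\
$Q_2()\symif\beta,\ X\leq Y,\ X\leq Z$ & $Q_4()\symif r(X,Y,Z),\ X\leq Y,\ Y\leq Z$
\end{tabular}
\end{center}
Let $N$ be the constraint $\{e(1,2,3),v(1,x),v(2,y),v(3,z)\}$, with $x,y,z$ in different blocks.

For $Q_2$, $N$ is a min gadget. The generic solutions of any network are described by strict inequalities and clauses $y<x\vee z<x$, which are preserved by pointwise minimum. Suppose there is an NAE gadget. For each $i$, take a generic solution with $x_i$ in the lower half of $P_0$ and the two $y_j$, $j\neq i$, in its upper half. The minimum of these solutions has $x_i<y_i$ for all $i$, which contradicts soundness. So $Q_2$ is in Case 2.

For $Q_1$, both minimum and maximum preserve the conditions. This also excludes min and max gadgets, so $Q_1$ is in Case 1.

For $Q_3$, confining $z$ above the ranges of $x$ and $y$ turns $N$ into a link. Since $N$ excludes only the order $x<y<z$, it violates the conclusion of Proposition~\ref{prop:splits} below. So $Q_3$ is in Case 3.

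$Q_4$ has the same ACs as $Q_3$. But the solution set of every network is a product over its blocks, so there are no gadgets and $Q_4$ is in Case 1.
\end{example}

\section{The structure of solutions}\label{sec:structure}

Throughout this section, $U$ is a kernel with no NAE gadget.

A \emph{frame} $F$ is a finite set that contains $C$ and the constants of the network under study. Its \emph{cells} are the open intervals that make up $\QQ\setminus F$. Automorphisms that fix $F$ preserve solutions. A \emph{pattern} $\sigma$ assigns a cell to each null, and a \emph{$\sigma$-solution} is a solution with this pattern.

\subsection{Solutions with a fixed pattern}

\begin{lemma}\label{lem:switch}
$U$ has no switch.
\end{lemma}
\begin{proof}
Suppose there is one. Take blocks $\{x_i,y_i\}$ for $i=1,2,3$, and a fourth block with nulls $z_i,z_i'$. Glue six switches for the clauses $x_i<y_i\vee z_i<z_{i+1}$ and $y_i<x_i\vee z'_i<z'_{i+1}$, with indices modulo $3$. The three inequalities $z_i<z_{i+1}$ cannot all hold, but any two can hold in $P'$. So this is an NAE gadget for suitable $P_0<P_1$ inside $P$.
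\end{proof}

A cell is \emph{linked} if some link has its interval in the same component of $\QQ\setminus C$. Fix a pattern $\sigma$. The \emph{private order} of a block, under a generic assignment, is the order of its nulls that lie in unlinked cells. A \emph{split} is a pair $(L,R)$ of disjoint nonempty sets of nulls in one linked cell. It is \emph{forbidden} if no $\sigma$-solution has $L<R$, that is, all of $L$ below all of $R$.

\begin{proposition}\label{prop:splits}
Let the network $N$ have a $\sigma$-solution, and let $s$ be a generic assignment with pattern $\sigma$. Suppose that
\begin{enumerate}
\item[(i)] the private order of each block under $s$ occurs in some $\sigma$-solution, and
\item[(ii)] $s$ has $L<R$ for no forbidden split $(L,R)$.
\end{enumerate}
Then $s$ is a solution.
\end{proposition}
\begin{proof}
A \emph{group} is either the set of all nulls in a linked cell, or the set of nulls of one block in one unlinked cell.

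We first show that, for generic assignments with pattern $\sigma$, being a solution depends only on the order inside each group. Two assignments with the same group orders differ by an automorphism that fixes $F$ and by a sequence of swaps. Each swap exchanges neighbouring nulls $x,y$ that lie in one unlinked cell and in different blocks. Suppose that a swap turns a solution into a non-solution. Confine $x,y$ to a common small interval at their place, and every other null to a small interval around its value. The result is a link in an unlinked cell, which is impossible.

A \emph{box system} gives each null $v$ an interval $(a_v,b_v)$ whose closure lies in $\sigma(v)$. It is \emph{feasible} if some solution lies in the boxes. Write $u\prec v$ if $u,v$ are in one group and $b_u\leq a_v$. The orders in which points can be chosen from the boxes of a group are exactly the linear extensions of $\prec$. Hence the system is feasible if and only if some generic $\sigma$-solution respects $\prec$.

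Suppose that $s$ is not a solution. Then small boxes around $s$ are infeasible. Among the infeasible systems whose relation $\prec$ is respected by $s$, choose one with $\prec$ minimal. We may take its endpoints distinct. A \emph{gap} is a pair $b_u<a_v$ of endpoints that are consecutive among the endpoints of their group. Exchanging them removes one pair from $\prec$. So exchanging one or more gaps makes the system feasible.

Suppose that there are two gaps that do not both lie in unlinked groups of a single block. Add the endpoints to $N$ as new nulls, and enforce $a_v<v<b_v$. In an unlinked group, put the endpoints in the block of $v$ and use comparisons. In a linked group, put them in new blocks and use links, with one new block for each chosen gap. Confine the two endpoints of each chosen gap to the interval between their old values. Confine every other endpoint close to its old value. The new network is solvable exactly when at least one of the two gaps is exchanged, and the two gaps lie in different blocks. It is a switch, contrary to Lemma~\ref{lem:switch}.

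A group without gaps contributes nothing to $\prec$, so two cases remain. If all gaps lie in unlinked groups of one block, then $\prec$ is contained in the private order of that block, and (i) makes the system feasible. Otherwise there is exactly one gap, in a linked group. The endpoints of this group then read $a\cdots a\,b\cdots b\,a\cdots a\,b\cdots b$, so $\prec$ equals $L\times R$ for a split $(L,R)$. This split is forbidden, contrary to (ii).
\end{proof}

A forbidden split is \emph{minimal} if no smaller pair of nonempty subsets is forbidden.

\begin{lemma}\label{lem:minmax}
Let a network have a $\sigma$-solution and a minimal forbidden split $(L,R)$ in the cell $j$. If $|R|\geq2$, there is a min gadget with interval in $j$. If $|L|\geq2$, there is a max gadget with interval in $j$. No cell contains the intervals of gadgets of both kinds.
\end{lemma}
\begin{proof}
Let $|R|\geq2$ and $r_1\in R$. Confine the nulls to their cells, and add terminals $x,y,z$ in new blocks. Using links with an interval $P\subseteq j$, enforce $L<x$, $y<r_1$ and $z<R\setminus\{r_1\}$. In a generic solution, some element of $R$ is below some element of $L$. So $y<x$ or $z<x$.

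Conversely, let $x,y,z\in P$ satisfy this clause. Let $R'$ consist of the elements of $R$ whose terminal ($y$ or $z$) is not below $x$. Then $R'\neq R$, so some generic $\sigma$-solution has $L<R'$. By an automorphism that fixes $F$, move its values in $j$ up to $\max L$ to just below $x$. Move the later values in $j$ into $P$, above all three terminals. All links can now be satisfied. The case $|L|\geq2$ is symmetric.

Suppose that both kinds exist, and move them to the same interval $P$. Glue them to express $(u<x\vee w<x)\wedge(x'<v\vee x'<w)$. Choose intervals $J<J'$ with closures in $P$. Put $u,x$ in one block and confine them to $J$. Put $x',v$ in another and confine them to $J'$. Since $x<x'$, a suitable $w$ exists exactly when $u<x\vee x'<v$. This is a switch.
\end{proof}

So each linked cell can be declared a \emph{min cell}, where minimal forbidden splits always have $|L|=1$, or a \emph{max cell}, where they always have $|R|=1$.

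Regard a single constraint as a network on the blocks that it touches. A nonempty set $K$ of nulls in a min cell is \emph{stuck} if every $y\in K$ has a constraint $c_y$ with a minimal forbidden split $(\{y\},R_y)$ such that $R_y\subseteq K$. In a max cell we use $(R_y,\{y\})$. A network with a stuck set has no $\sigma$-solution, as one sees from the least (or greatest) element of $K$ in a generic one.

\begin{lemma}\label{lem:stuck}
Let the blocks of $N$ have at most $b$ nulls, and let every set of at most $b!$ constraints have a $\sigma$-solution. If $N$ has no stuck set, then it has a $\sigma$-solution.
\end{lemma}
\begin{proof}
Each block has a private order that every constraint allows in some $\sigma$-solution. Otherwise at most $b!$ constraints, one for each order, would have no common $\sigma$-solution.

Order a min cell from the bottom as follows. The set of nulls not yet placed is not stuck. So one of them, $y$, has no minimal forbidden split $(\{y\},R)$ with all of $R$ unplaced. Place $y$ next. Order the max cells from the top in the same way. By Proposition~\ref{prop:splits}, a generic assignment with these orders satisfies every constraint.
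\end{proof}

\subsection{Choosing the pattern}

Fix a frame $F$ and a number $b\geq1$, and let $A$ be the set of $b$-tuples of cells. A \emph{system} is a finite family of networks with the same nulls and blocks and with constants in $F$. A pattern $\sigma$ \emph{satisfies} it if each network, separately, has a $\sigma$-solution. A relation $R\subseteq A^n$ is \emph{definable} if it is the projection of the patterns satisfying some system onto $b$-tuples of nulls from $n$ different blocks.

Inside one block, a system can demand that the cell of $u$ is at most the cell of $v$, by including the network $\{u<v\}$. It can therefore demand equal cells. It can also confine a null to an interval of cells. By merging blocks, we see that definable relations are closed under conjunction and existential quantification. Equality between two different blocks need not be definable.

Let $\Alg$ be the algebra of all operations on $A$ that preserve the definable relations. It is idempotent, because singletons are definable. In a formula given by (A1), we can eliminate equalities by substitution unless they identify two free variables. Hence \emph{a nonempty invariant relation is definable unless two of its coordinates are always equal}. In particular, subuniverses of $\Alg$ are definable.

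\begin{lemma}\label{lem:brick}
Let $S\subseteq A$ be partitioned into at least two classes. There are a product $\Pi$ of intervals of cells, a coordinate $p$ on which $\Pi$ ranges over $[l,u]$ with $l<u$, and classes $X,Y$ such that the following hold. $\Pi$ meets every class. Coordinate $p$ equals $l$ on $X\cap\Pi$ and equals $u$ on $Y\cap\Pi$.
\end{lemma}
\begin{proof}
Take a minimal $\Pi$ that meets every class. It has a side $[l,u]$ with $l<u$. Removing $l$ from this side loses a class $X$, and removing $u$ loses a class $Y$.
\end{proof}

\begin{proposition}\label{prop:taylor}
$\Alg$ is Taylor.
\end{proposition}
\begin{proof}
Otherwise some subuniverse $S$ has a congruence with two classes on which all operations act as projections. The relations ``in different classes'' and ``not all three in one class'' are then invariant, hence definable. Apply Lemma~\ref{lem:brick}. Build a system with tuples $\alpha_i,\alpha_i'\in S\cap\Pi$, $i=1,2,3$, where $\alpha_i$ and $\alpha_i'$ are in different classes and $\alpha_1,\alpha_2,\alpha_3$ are not all in one class. Merge the blocks of $\alpha_i$ and $\alpha_i'$, and let $x_i,y_i$ be their $p$-th nulls. A satisfying pattern gives each pair $(x_i,y_i)$ the cells $(l,u)$ or $(u,l)$, and exactly the six nonconstant combinations occur.

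We turn the system into one network. Let it have $n$ nulls, and let $m>2n|F|$ be even. Replace each null $v$ by a chain $v^0<\dots<v^m$ in its block. For each \emph{level} $d\in\{1,\dots,m\}$ and each network of the system, add a fresh copy of that network. Put its copy of $v$ in the block of $v$, between $v^{d-1}$ and $v^d$. The terminals are $x_i^{m/2}$ and $y_i^{m/2}$.

In a generic solution, call level $d$ \emph{good} if no interval $(v^{d-1},v^d)$ contains a point of $F$. All copies at a good level have the same pattern, so this pattern satisfies the system. At most $n|F|$ levels are not good, so there are good levels $d\leq m/2<d'$. The pattern at $d$ is pointwise at most the pattern at $d'$. Since $(l,u)$ and $(u,l)$ are incomparable, the two patterns agree on every $x_i$ and $y_i$. The terminals lie in these same cells, so both NAE clauses hold.

For completeness, fix points $g_j^0<\dots<g_j^m$ in each cell $j$. Let $P_0,P_1$ be small intervals around $g_l^{m/2}$ and $g_u^{m/2}$. Given a required assignment, choose a satisfying pattern $\sigma$ that agrees with it. Put every non-terminal $v^d$ at $g^d_{\sigma(v)}$. For each copy at level $d$, take a $\sigma$-solution and move its values in each cell $j$ close to the midpoint of $(g_j^{d-1},g_j^d)$. We have built an NAE gadget, a contradiction.
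\end{proof}

\begin{proposition}\label{prop:full}
(a) $\Alg$ has no affine factor.

(b) If $S_1,\dots,S_n$ are absorption-free subuniverses and $R\subseteq S_1\times\dots\times S_n$ is definable and subdirect, then $R$ is the whole product.
\end{proposition}
\begin{proof}
Let $\theta$ be a definable equivalence relation with at least two classes on a subuniverse $S$. Apply Lemma~\ref{lem:brick}, and put
\[
\rho=\{(\alpha,\beta):\ \exists\,\alpha',\beta'\in\Pi\ \ (\alpha\,\theta\,\alpha',\ \ \beta\,\theta\,\beta',\ \ \alpha'_p\leq\beta'_p)\}.
\]
This relation is definable, because $\alpha'$ and $\beta'$ can be put in one block. It is reflexive on $S$, contains $X\times S$, and is disjoint from $Y\times X$.

(a) Let $S/\theta$ be affine. The preimage of $x+y=z+w$ is definable. Fixing $y$ and $w$ to the same element shows that $\theta$ is definable. Modulo $\theta$, the operation $x-y+z$ maps the pairs $(X,X),(X,Y),(Y,Y)$ of $\rho$ to $(Y,X)$. This contradicts the invariance of $\rho$.

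(b) Take a counterexample with $n$ least. Then $R$ is a proper subdirect relation between $S_1$ and the absorption-free algebra $S_2\times\dots\times S_n$. By (A2) it is disconnected. Its components give an equivalence relation $\theta$ on $S_1$ with at least two classes. As a power of $R\circ R^{-1}$, $\theta$ is definable. Now $\rho$ is a proper, subdirect and connected relation on $S_1$, contrary to (A2).
\end{proof}

The next lemma says that passing to absorbing patterns does not prevent a null from being least. The relations $\Omega_n$ in its proof are those that characterize projective subuniverses \cite[Lemma 3.1]{Zhuk}.

\begin{lemma}\label{lem:absorb}
Let $M$ be a network with constants in $F$, and let $Z$ be a set of its blocks, each with $b$ nulls. For $B\in Z$, let $S_B\subseteq\Delta_B$ be subuniverses with $S_B$ absorption-free. Suppose that $S=\prod S_B$ absorbs $\Delta=\prod\Delta_B$. Let $x$ be a null and $R\not\ni x$ a set of nulls, all outside $Z$ and confined by $M$ to one cell.

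Let $W$ be the set of patterns in $\Delta$ that solutions take on $Z$. Let $W'$ be the set of those taken by solutions with $x<R$. If $W\cap S$ is subdirect in $S$ and $W'\neq\emptyset$, then $S\subseteq W'$. The same holds with $R<x$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:full}(b) gives $S\subseteq W$. We may assume that $R$ and $Z$ are nonempty. We claim that for $n\geq2$ the relation
\[
\Omega_n=\{(w_1,\dots,w_n)\in W^n:\ w_i\in W'\text{ for some }i\}
\]
is definable. Take $n$ copies of $M$ and merge all blocks outside the copies of $Z$. Add the comparisons $x_i<R_{i+1}$, with indices modulo $n$, and restrict the patterns to $\Delta^n$. In a solution, the copy with the least $x_i$ has $x_i\leq x_{i-1}<R_i$. Conversely, take solutions of the copies with, say, $x_1<R_1$. Within the cell of $x$, move the values of copies $2,\dots,n$ into consecutive intervals between $x_1$ and $\min R_1$. All new comparisons hold, which proves the claim.

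Let $f$ be an $n$-ary absorbing term. Take $\sigma\in S$ and $w\in W'$. Apply $f$ to the $n$ tuples $(\sigma,\dots,\sigma,w,\sigma,\dots,\sigma)$ of $\Omega_n$. The result lies in $\Omega_n\cap S^n$, so $W'$ meets $S$. Hence $\Omega_2\cap S^2$ is subdirect, and it equals $S^2$ by Proposition~\ref{prop:full}(b). For every $\sigma\in S$ we get $(\sigma,\sigma)\in\Omega_2$, that is, $\sigma\in W'$.
\end{proof}

Let $N$ be a network with constants in $F$. Pad its blocks with unused nulls so that each has exactly $b$, and put $k=h\cdot b!+3$. For a set $Z$ of blocks, $N[Z]$ consists of the constraints whose nulls lie in $Z$. A \emph{strategy} $H$ gives each $Z$ with $|Z|\leq k$ a nonempty set $H_Z$ of solutions of $N[Z]$ that avoid $F$, such that $H_Z$ projects onto $H_{Z'}$ for $Z'\subseteq Z$. We write $\Delta_B$ for the set of patterns of $H_{\{B\}}$.

\begin{lemma}\label{lem:choose}
Let $H$ be a strategy. For $0<|Z|<k$, let $\Lambda_Z$ be a definable relation that contains the patterns of $H_Z$, with $\Lambda_{\{B\}}=\Delta_B$. Then there are absorption-free subuniverses $S_B$ that absorb the $\Delta_B$ with a common term, such that $\prod_{B\in Z}S_B\subseteq\Lambda_Z$ for all these $Z$.
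\end{lemma}
\begin{proof}
Let $\Lambda$ be the conjunction of the $\Lambda_Z$. Fix $B$ and $a\in H_{\{B\}}$. For $|Z|<k$, take the members of $H_{Z\cup\{B\}}$ that extend $a$, and let $R_Z$ be the invariant relation generated by their patterns on $Z$. These relations project onto each other, and $R_Z\subseteq\Lambda_Z$. By (A3), $\Lambda$ has a member that gives $B$ the pattern of $a$. So $\Lambda$ is subdirect in $\prod\Delta_B$.

Let the $S_B$ be the projections of a minimal absorbing subuniverse of $\Lambda$. They are absorption-free and absorb the $\Delta_B$ with one term. The definable relation $\Lambda\cap\prod S_B$ is subdirect, so it equals $\prod S_B$.
\end{proof}

\section{Computing certain answers in polynomial time}\label{sec:ptime}

\begin{theorem}\label{thm:ptime}
Let $Q$ be local and closed, and let no kernel of $Q$ have an NAE gadget. For every fixed set of CQAC views, the certain answers of $Q$ are computable in polynomial time.
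\end{theorem}

Certain answers contain only constants of $Q$, $\V$ and $\I$, so there are polynomially many candidates $t$. We test each as follows.

{\bf Algorithm Sample-Certain:}
\begin{enumerate}
\item Build $T(\I,t)$ and pad its blocks to a size $b$ that depends only on $\V$. Let $F$ consist of $C$ and the constants of the table.
\item In each cell, choose as many sample points as there are nulls.
\item For each kernel at $t$, let $N$ be the network of the table. For $|Z|\leq k$, let $H_Z$ be the set of solutions of $N[Z]$ in the sample. For $Z'\subseteq Z$, repeatedly delete members of $H_Z$ whose restriction is not in $H_{Z'}$, and members of $H_{Z'}$ with no extension in $H_Z$.
\item Output $t$ if, for every kernel, some $H_Z$ becomes empty.
\end{enumerate}

\subsection{Proof that the algorithm is correct}

The running time is polynomial because $k$ is fixed. A generic solution can be moved into the sample, and its restrictions are never deleted. If no set becomes empty, the surviving sets form a strategy in which every $H_Z$ is finite. By Lemma~\ref{lem:reduce}, it remains to prove the following.

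\begin{proposition}\label{prop:finite}
If $U$ has no NAE gadget, then every network with a finite strategy has a solution.
\end{proposition}
\begin{proof}
\emph{Step 1: the $\Delta_B$ may be assumed to be subuniverses.} A union of strategies is a strategy, so choose a finite strategy $H$ with all $\Delta_B$ as large as possible. Let $g$ be an $n$-ary operation of $\Alg$. Form a network with a block $(B,\bar a)$ for every $B$ and every $\bar a\in H_{\{B\}}^n$. For each $Z$ and each $(s_1,\dots,s_n)\in H_Z^n$, put a copy of $N[Z]$ on the blocks $(B,(s_1|_B,\dots,s_n|_B))$, $B\in Z$.

The $n$ coordinate assignments are solutions of this network. Its set of patterns is definable, so $g$ applied to their patterns is the pattern of a solution. The restrictions of that solution to the copies form a finite strategy whose patterns on $B$ are $g(\Delta_B,\dots,\Delta_B)$. By maximality, $\Delta_B$ is closed under $g$.

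\emph{Step 2: the induction.} Apply Lemma~\ref{lem:choose}, where for $|Z|\geq2$ we let $\Lambda_Z$ be the set of patterns of solutions of $N[Z]$. For every $\sigma\in\prod S_B$, any $b!$ constraints have a common $\sigma$-solution, because they touch fewer than $k$ blocks.

Let the blocks be $B_1,\dots,B_n$. Form $N_m$ from $N$ by giving each constraint its own copies of its blocks $B_i$ with $i>m$. Copies inherit patterns from their originals. We show by induction on $m$ that $N_m$ has a $\sigma$-solution for \emph{every} $\sigma\in\prod S_B$. This holds for $N_0$, whose constraints are disjoint, and $N_n=N$.

Suppose that it holds for $m-1$ but fails for $m$ and $\sigma$. By Lemma~\ref{lem:stuck}, $N_m$ has a stuck set $K$, with constraints $c_y$. By symmetry, assume that $K$ lies in a min cell. The set $K$ meets $B=B_m$, since otherwise it would be stuck in $N_{m-1}$. Choose $a\in H_{\{B\}}$ with pattern $\sigma|_B$. Let $x\in K\cap B$ have the least value under $a$.

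\emph{Step 3: a finite cover.} We build a network $M$. Consider a constraint $c$ of $N_m$, with set $Z$ of original blocks, and a member $s\in H_{Z\cup\{B\}}$ that extends $a$. For each such pair, add a copy of $c$. In this copy, each block $B'\neq B$ is replaced by a block named $(B',e)$, where $e$ is the restriction of $s$ to the original of $B'$. The block $B$ is replaced by a fresh copy, confined to $\sigma|_B$.

The network $M$ is finite because $H$ is. By the extension property of $H$, each block $(B',e)$ lies in a copy of every constraint of $N_m$ that touches $B'$.

Let $x^*$ be the copy of $x$ in one copy of $c_x$. Let $R^*$ be the set of all other copies of elements of $K\cap B$. We apply Lemma~\ref{lem:absorb} to $x^*$, $R^*$ and the blocks $(B',e)$, with the subuniverses of their originals. Its two hypotheses hold for the following reasons.
\begin{itemize}
\item For every $\sigma'\in\prod S_{B_i}$ that agrees with $\sigma$ on $B$, a $\sigma'$-solution of $N_{m-1}$ pulls back to $M$. So $W\cap S$ is subdirect.
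\item Assigning $e$ to each $(B',e)$ and $a$ to each copy of $B$ gives a solution with $x^*\leq R^*$. By openness we can decrease $x^*$ slightly. So $W'\neq\emptyset$.
\end{itemize}
Therefore $M$ has a generic $\sigma$-solution with $x^*<R^*$.

In this solution, consider the least of all copies of elements of $K$; say it is a copy of $y$. If it lies in a block $(B',e)$, then that block lies in a copy of $c_y$. If it lies in a copy of $B$, then it is $x^*$, which lies in a copy of $c_x$. In both cases, the forbidden split of that constraint gives a smaller copy of an element of $K$. This is a contradiction.
\end{proof}

\section{Finding an MCR in \DAC}\label{sec:mcr}

\begin{theorem}\label{thm:mcr}
Let $Q$ be local and closed, and let no kernel of $Q$ have an NAE, min or max gadget. For every set of CQAC views, one can compute a \DAC{} MCR of $Q$.
\end{theorem}

\subsection{Consistency without a sample}

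For $|Z|\leq k$, let $H^0_Z$ be the set of all solutions of $N[Z]$. Let $H_Z^{d+1}$ consist of those $s\in H^d_Z$ such that, for every $Z'$ with $|Z'|\leq k$, some member of $H^d_{Z'}$ agrees with $s$ on $Z\cap Z'$.

\begin{proposition}\label{prop:width}
Let $U$ have no NAE, min or max gadget. If $N$ has no solution, then $H^d_\emptyset=\emptyset$ for some $d$.
\end{proposition}
\begin{proof}
By induction and gluing, $H^d_Z$ is the projection of the solution set of a network with constants in $F$. So it is open and is a union of order types over $F$. Hence the sets stabilize, at $H_Z$ say. Suppose that $H_\emptyset\neq\emptyset$. The members that avoid $F$ then form a strategy whose sets of patterns $\Lambda_Z$ are definable. Take the $S_B$ of Lemma~\ref{lem:choose} and fix $\sigma\in\prod S_B$.

Let $x\neq y$ be nulls in one cell, and let $Z$ be the set of their blocks. Write $y\to x$ if no member of $H_Z$ with pattern $\sigma$ has $x<y$. We claim that the relation is unchanged if $Z$ is replaced by any $Z'\supseteq Z$ with $|Z'|<k$. One direction is restriction. For the other, a member of $H_Z$ with pattern $\sigma$ and $x<y$ extends to $H_{Z'}$. Take the network that defines $H_{Z'}$, confine $Z$ to $\sigma$, and apply Lemma~\ref{lem:absorb} to the blocks $Z'\setminus Z$. It gives a member with pattern $\sigma$ and $x<y$.

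Every $H_Z$ with $|Z|\leq3$ has a generic member with pattern $\sigma$. By the claim, $\to$ is therefore asymmetric and transitive, so it is acyclic. By Lemma~\ref{lem:minmax}, every minimal forbidden split of a constraint has the form $(\{x\},\{y\})$. By the claim, it gives $y\to x$. A stuck set would thus give a cycle. So there is none, and $N$ has a solution by Lemma~\ref{lem:stuck}.
\end{proof}

\subsection{Construction of the program}

Let $\kappa=k+rq$, with each parameter maximized over all order types of $t$ and all kernels. Consider the following game on $\I$ and $t$. A \emph{position} is a list of at most $\kappa$ view facts with witnesses, and play starts from the empty list. In a move, Spoiler either deletes an entry or names a view fact, which Duplicator appends with a witness. Spoiler wins when $Q[t]$ is true on the expansions in the list.

\begin{lemma}
Spoiler can force a win if and only if $t$ is certain.
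\end{lemma}
\begin{proof}
If $t$ is not certain, Duplicator takes all witnesses from one database where $Q[t]$ fails.

Let $t$ be certain. Spoiler treats the kernels $U_1,\dots,U_r$ in turn, and reads each witness $e$ as the assignment $\hat e$ to its block. By Lemma~\ref{lem:reduce}(b) and Proposition~\ref{prop:width}, the network for $U_i$ has $H^d_\emptyset=\emptyset$ for some $d$.

Suppose that the current assignment on $Z$ lies in $H^d_Z\setminus H_Z^{d+1}$. Spoiler takes a set $Z'$ that shows this, deletes the entries outside $Z'$, and names the missing ones. The new assignment is outside $H^d_{Z'}$. So he eventually reaches a violated constraint. It is not a comparison, by Lemma~\ref{lem:reduce}(a). Hence it is a set of at most $q$ facts on which $U_i$ is true.

Spoiler keeps the view facts from which these facts come, naming any that are not in the list, and reuses their witnesses from then on. After all $r$ phases, $Q^t$ is true under $\hat e$ on the kept facts. By Lemma~\ref{lem:reduce}(a), he has won.
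\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcr}]
We express the game in \DAC. A unary predicate collects the set $E$ of constants of $Q,\V,\I$, and $t$ ranges over tuples from $E$.

A \emph{cube} for a list of view facts is a conjunction of comparisons on their nondistinguished variables. It may compare the variables with each other, and may give each variable at most one lower and one upper bound from $E$, strict or not. There are finitely many shapes of lists and cubes. Each shape gets an IDB predicate whose arguments are $t$, the arguments of the view facts, and the bounds. Its meaning is that Spoiler can force a win from every position in the cube. The rules derive a cube in four cases.
\begin{enumerate}
\item Every position in it, if there is any, is already a win.
\item It is covered by three derived cubes for the same list.
\item It has been derived for a sublist.
\item It has been derived for the list extended by one fact of $\I$, and it does not mention the new variables.
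\end{enumerate}
The side conditions of 1 and 2 are first-order statements about the arguments in $(\QQ,<)$. By quantifier elimination, each becomes finitely many rules with ACs. The program outputs $t$ when it derives the empty cube for the empty list.

The rules are sound. For completeness, call a cube \emph{full} if it fixes an order type over $E$. Any cube can be cut into full cubes by repeated splits into $u<v$, $u=v$, $u>v$. So by rule 2, a cube is derived once all its full subcubes are. Winning within $d$ moves depends only on the order type over $E$. Induction on $d$, using rules 3 and 4 for the two kinds of moves, shows that the full cube of every winning position is derived. The program therefore computes the certain answers.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $Q$ be local and closed, and let some kernel of $Q$ have an NAE, min or max gadget. Then there are views with closed ACs for which $Q$ has no \DAC{} MCR. For an NAE gadget, deciding certain answers for these views is coNP-complete.
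\end{theorem}

Let $U$ be this kernel, at the tuple $t$. We omit max gadgets, which are symmetric to min gadgets.

\subsection{Construction of the views}

In a table, the facts of different constraints could combine into new matches of $U$. We first remove this interference.

\begin{lemma}\label{lem:table}
There is a table $T$ with three blocks, containing the terminals as in the gadget, such that every solution satisfies the clauses and every required assignment extends to a solution. The terminals occur in no fact. The rationals in the facts, called \emph{tags}, may be chosen freely in prescribed open intervals, provided that they are distinct.
\end{lemma}
\begin{proof}
Let $N$ be the gadget. Merge its blocks without terminals into the first terminal block. Around each constant $c\notin C$ of $N$, choose a small closed \emph{zone}. The zones are disjoint and avoid $C$ and the closures of the gadget's intervals.

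Let $m$ be large and even. Replace each null $v$ by a chain $v^0<\dots<v^m$ in its block, with $v^{m/2}=v$. For a constant $c\notin C$, choose rationals $c^0<\dots<c^m$ in its zone. The intervals between consecutive members of a chain are its \emph{slots}. Replace each comparison $u<w$ by $u^m<w^0$, where $c^0=c^m=c$ for $c\in C$.

Now take a constraint of $N$ that is a set of facts, and a choice of one slot for each of its terms. Add a copy of the facts in which each null is replaced by a fresh null of its block, confined to the chosen slot. Each constant is replaced by a fresh tag in its chosen slot. Do this for all such constraints and all choices.

Consider a required assignment. It extends to a solution of $N$, and by a perturbation and an automorphism we can make this solution avoid the zones. Put the chain and the copies of each $v$ very close to its value, with the nulls in facts generic. Then $U$ is false on each copy by (K2), and on their union by (K1).

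Suppose that a solution $s$ of $T$ violates a clause, so that $s(w)\leq s(u)$ for each of its literals $u<w$. No terminal occurs on both sides in one clause. Choose one slot for each term independently and uniformly at random: from the upper half for the terminals $u$, from the lower half for the terminals $w$, and from all slots otherwise. Two chains have fewer than $2m$ intersecting pairs of slots, so two chosen slots intersect with probability at most $8/m$. A chosen slot meets $C$ with probability at most $2|C|/m$. For large $m$, some choice is therefore pairwise disjoint and avoids $C$.

Pick a point in each chosen slot. For every set of facts of $N$, these points have the same order type over $C$ as the corresponding copy. They also satisfy the comparisons of $N$. An automorphism that fixes $C$ returns the point of each constant to that constant. This gives a generic solution of $N$ that violates the clause, a contradiction.
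\end{proof}

An \emph{instance} $\Phi$ is a set of triples of variables. For an NAE gadget the values are $0$ and $1$, and a triple must not be constant. We represent the value $e$ by a fixed point of $P_e\times P_{1-e}$. For a min gadget the values range over $P\cong\QQ$, and a triple $(x,y,z)$ must satisfy $y<x\vee z<x$. Call $\Phi$ \emph{sparse} if each triple is satisfiable and each variable lies in at most three triples.

For sparse $\Phi$, take a copy of $T$ with its own tags for each triple. Glue the terminals and blocks that belong to the same variable, and call the table $T_\Phi$. By Lemma~\ref{lem:table}, (K1) and (K2), it has a solution if and only if $\Phi$ is satisfiable.

No kernel follows from the others, so some database $D_0$ that avoids $C$ falsifies $U$ and satisfies the other kernels at $t$. Choose the tags outside $D_0$. Give each copy of $T$ one extra unused tag, and assign its facts without nulls to its first block.

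The block of a variable $v$ now becomes one view fact, whose arguments are all tags of the triples that contain $v$. The view definition lists the facts of the block and of $D_0$, with specialization undone and with head variables in place of the tags. It also lists the comparisons of the block, with $\leq$ in place of $<$. Subgoals over a new unary relation ensure safety. A definition depends only on the places that $v$ occupies in at most three triples. So a finite view set $\V$ serves for all sparse $\Phi$. Call the view instance $\I_\Phi$.

The strict comparisons of each block are satisfiable, because each triple can be satisfied with any prescribed value of $v$. So the views force no equalities, and $T(\I_\Phi,t)$ is $T_\Phi\cup D_0$. By Lemma~\ref{lem:reduce} and (K1),
\begin{equation}\label{eq:red}
t\text{ is certain on }\I_\Phi\quad\Longleftrightarrow\quad\Phi\text{ is unsatisfiable.}
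\end{equation}

NAE satisfiability is NP-complete, and it remains so on sparse instances. To see this, replace the occurrences of $v$ by $v_1,v_2,\dots$, and add the triples $(v_i,v_i,v_i')$ and $(v_i',v_i',v_{i+1})$. This proves the coNP-completeness in Theorem~\ref{thm:lower}.

\subsection{Proof that no Datalog MCR exists}

Call $\Phi$ \emph{$\ell$-consistent} if it has nonempty sets of partial solutions, one for each set of at most $\ell$ variables, that project onto each other. For every $\ell\geq3$ there are unsatisfiable $\ell$-consistent instances. For NAE this is the fact that the problem has unbounded width \cite{FV}. For the min relation it is proved in \cite{BKa2}.

We can take these instances sparse. For NAE, the substitution above preserves $\ell$-consistency, since each new variable is a copy or the negation of an old one.

An unsatisfiable min instance has a nonempty set of variables, each of which is the first entry of a triple inside the set; otherwise greedy ordering would solve it. Keep one such triple for each of these variables. Replace the occurrences of $v$ in second and third entries by $v_1,v_2,\dots$, and add the triples $(v_{i+1},v_i,v_i)$, where $v_0=v$. The result is sparse. It is unsatisfiable because no variable can be least. It is $\ell$-consistent, as we see by giving $v_i$ the lexicographic value $(\text{value of }v,\,i)$.

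Suppose that a \DAC{} program computes the certain answers for $\V$, and that its rules have at most $m$ terms. Take a sparse, unsatisfiable, $3m$-consistent $\Phi$, with tags that avoid the constants of the program. By \eqref{eq:red}, $t$ has a derivation tree on $\I_\Phi$. We regard its nodes as instantiated rules.

For a node $\nu$, let $Y_\nu$ be the set of variables of the triples that own a tag in $\nu$. Then $|Y_\nu|\leq3m$. Going down the tree, choose a partial solution $g_\nu$ on $Y_\nu$ from the consistent family, so that it agrees with that of the parent on their common variables.

The nodes that contain a given tag form several maximal connected subtrees. In each subtree, replace the tag by its own new rational, very close to the old one. Every AC in the tree remains true. So the program derives $t$ on the set $\I'$ of view facts in the new tree. The views have no ACs on head variables, so $\I'$ is a legitimate view instance.

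Give each new tag a \emph{label}: its triple, together with the values of that triple under $g_\nu$. The label is the same throughout the subtree of the tag. For each label, fix a solution of the triple's copy of $T$ with those terminal values. In a view fact of $\I'$, the tags of one triple share a label, and all the labels give the variable of the fact the same value. We can therefore assign its nulls according to the fixed solutions.

The facts with one label are, up to the small changes of the tags, facts of one solution. By (K2), $U$ is false on them if the changes are small enough. Facts with different labels share no null and no tag. After a generic perturbation of the nulls, (K1) shows that $U$ is false on the whole table, including $D_0$. So $t$ is not certain on $\I'$. This contradiction completes the proof of Theorem~\ref{thm:lower}.

\section{Containment in a fixed query}\label{sec:cont}

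\begin{theorem}\label{thm:cont}
Let $Q$ be a fixed local closed query. Deciding whether a given CQAC $Q'$, with arbitrary ACs and possibly further relations, is contained in $Q$ is either in polynomial time or coNP-complete. The criterion that separates the two cases is decidable.
\end{theorem}
\begin{proof}
Drop the block condition from the definitions of tables and networks. Sections~\ref{sec:structure} and~\ref{sec:ptime}, Lemma~\ref{lem:table} and the appendix use this condition only to ensure that the objects they build obey it. They therefore remain valid. The criterion is whether some kernel has an NAE gadget in this wider sense.

We have $Q'\sqsubseteq Q$ if and only if, for every $t$ that $Q'$ can return, $t$ is certain for the single view $Q'$ and the single view fact $t$. It suffices to try the polynomially many order types of $t$ over the constants of $Q$ and $Q'$. So the problem is in coNP.

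If no kernel has an NAE gadget, declare each null of the table a block and run Sample-Certain with $b=1$. Otherwise, undo the specialization in $T_\Phi\cup D_0$, add the safety subgoals, and give it the head $t$. This CQAC is contained in $Q$ exactly when $\Phi$ is unsatisfiable.
\end{proof}

\section{Conclusions}

For local queries with closed ACs, we have determined when certain answers are polynomial for all CQAC views and when a \DAC{} MCR exists for all such views. The two properties differ because a query can impose an OR-precedence constraint across view facts.

Several questions remain open. Our proofs use closedness to make solution sets open, and locality to obtain (K1). They do not cover strict ACs or $\neq$ in the query, or queries that are not local. The classification quantifies over all views, and a query in Case 2 or 3 may still have a Datalog MCR for particular views. Finally, the exponent of the algorithm grows with the size of the views, and we have not determined the complexity of deciding which case applies.

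\appendix
\section{Proof of decidability in Theorem~\ref{thm:main}}

The kernels are computable, so it suffices to decide whether a kernel has a gadget of a given kind (NAE, min or max). Up to shrinking and automorphisms that fix $C$, there are finitely many choices of intervals. Fix one.

The constants of a gadget avoid the closed intervals. So completeness need only be checked on one required assignment of each order type over their endpoints. Let these be $e_1,\dots,e_n$. Let $F_0$ consist of $C$, the endpoints of the intervals, and the values of the $e_j$.

For a finite set $G\supseteq F_0$, let $G^-$ be its part outside the closed intervals. We define a network $N_G$. Its block $i\in\{1,2,3\}$ consists of the nulls $(i,\bar a)$ with $\bar a\in G^n$. A terminal $x$ of block $i$ is the null $(i,(e_1(x),\dots,e_n(x)))$. The constraints of $N_G$ are all constraints with constants in $G^-$ that hold under each of the $n$ assignments $(i,\bar a)\mapsto a_j$. By construction, $N_G$ is complete.

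\emph{A gadget exists if and only if some $N_G$ is sound.} One direction is immediate. For the other, take a gadget, merge its blocks into three, and choose solutions $s_j$ that extend the $e_j$. By openness we can arrange that the map
\[
v\mapsto(\text{block of }v,\ (s_1(v),\dots,s_n(v)))
\]
is injective. For large enough $G$, it embeds the gadget in $N_G$ and respects the terminals. Then $N_G$ is sound.

Call a linear order on the nulls of $N_G$ and the constants $G^-$ \emph{bad} if it extends the order of $G^-$, satisfies all constraints, and violates a clause. Then $N_G$ is unsound exactly when it has a bad order. Call the order \emph{uniform} if the comparison of two objects depends only on their kinds (constant, or null of block $i$) and on the joint order type of their entries over $F_0$.

Let $m=n\cdot\max(3,h)$, and let $G_m$ consist of $F_0$ and $m$ points in each cell of $F_0$. We claim that no gadget exists if and only if $N_{G_m}$ has a uniform bad order. This is a finite check.

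Suppose that $N_{G_m}$ has a uniform bad order. Its comparison rule defines a relation on the objects of every $N_G$. Transitivity involves three objects, and a constraint involves at most $h$. These have at most $m$ entries, so their order type over $F_0$ occurs in $G_m$. Whether a constraint belongs to $N_G$ also depends only on this order type. Hence the rule defines a linear order that extends the order of $G^-$ and satisfies all constraints. The terminals have entries in $F_0$, so the same clause is violated. Thus no $N_G$ is sound.

Conversely, suppose that every $N_G$ has a bad order. Take $G$ with very many points in each cell. For each pair of kinds and each order type of a pair of objects, colour the realizations of that type by the result of the comparison. A realization is a choice of a subset of fixed size in each cell. Apply the product Ramsey theorem \cite{GRS} once for each of these finitely many colourings. We obtain $m$ points in each cell on which the bad order is uniform. Its restriction to these points and $F_0$ gives a uniform bad order of $N_{G_m}$. \qed

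\end{document}
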